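# Exact Growth Conditions for Full-Sample LASSO and Post-LASSO Instrumental Variables Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note asks how many relevant instruments an IV estimator can tolerate when its first stage is fitted by LASSO or Post-LASSO on the full sample. With $s$ relevant instruments among $p$, the usual condition for oracle efficiency is $s^2\log^2p=o(n)$ for both methods. Under bounded sparse eigenvalues and $s\log p=o(n)$, we show that the exact conditions are $s^2\log p=o(n)$ for Post-LASSO and $s^2=o(n)$ for LASSO. Each is necessary on every such design. The square-root versions have the same thresholds, and applying LIML or Fuller's estimator to the selected instruments does not move the Post-LASSO threshold. For instruments of arbitrary strength, we show that the worst-case error, on the event that some instrument is selected, has exact order $\sqrt{\log s/\log p}$ as $s$ grows.

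## 1. Introduction

A common way to handle a long list of instrumental variables (IV) is to let LASSO choose among them and then run two-stage least squares on the same data. The instruments are then chosen partly for their correlation with the first-stage error. We ask how large the resulting bias can be, and whether it depends on refitting.

We work in the Gaussian model of Belloni, Chernozhukov and Hansen [4], written in vector form and without controls:
$$y_1=\alpha y_2+\epsilon,\qquad y_2=D+v. \tag{1}$$
The optimal instrument $D\in\mathbb R^n$ is nonrandom. The pairs $(\epsilon_i,v_i)$ are i.i.d. centered normal with fixed variances $\sigma_\epsilon^2>0$ and $\sigma_v^2=1$ and covariance $\rho$. The technical instruments are the columns of a nonrandom matrix $F=[f_1,\dots,f_p]$, scaled so that $\|f_j\|=1$. About $s$ of them suffice to approximate $D$. Throughout, $p\to\infty$, $1\le s\le p$ and $s\log p=o(n)$. Further notation is in Appendix A.

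Let $\mu=\|D\|$, so that $\mu^2$ is the concentration parameter. An estimator is *oracle-efficient* if
$$\mu(\hat\alpha-\alpha)/\sigma_\epsilon\to_d N(0,1).$$
For $\mu^2\asymp n$, this property is proved in [4] for LASSO, $\sqrt{\text{LASSO}}$ and their refitted versions under the single condition $s^2\log^2p=o(n)$. That paper asserts without proof that little improvement is possible unless the sample is split. The extension to non-Gaussian errors in [2] uses essentially the same condition.

Our first main result gives the exact conditions. When sparse eigenvalues are bounded and $s\log p=o(\mu^2)$, they are as follows.

| Estimator | Worst-case bias | Oracle-efficient for all sparse $D$ if and only if |
|---|---|---|
| IV with the LASSO or $\sqrt{\text{LASSO}}$ fit | $s/\mu^2$ | $s^2=o(\mu^2)$ |
| 2SLS, LIML or Fuller on the selected instruments | $s\sqrt{\log p}/\mu^2$ | $s^2\log p=o(\mu^2)$ |

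The necessity statements hold on each design separately, so no dictionary with bounded sparse eigenvalues escapes them. To see the size of the differences, take $\mu^2\asymp n$ and $\log p=\sqrt n$. The condition in [4] then allows no instruments at all, Post-LASSO allows $s=o(n^{1/4})$, and LASSO allows $s=o(n^{1/2})$.

Our second main result makes no assumption on $\mu$. In the simulations of [4], LASSO often selects nothing when the instruments are weak. This raises the question of whether an estimate can be trusted whenever one is produced. On every design, the answer is yes exactly when $\log s=o(\log p)$.

The closest earlier work is by Ma, Navjeevan and Salahub [10], who derive a second-order expansion for the unrefitted estimator with nonrandom penalties and strong instruments. They already obtain efficiency under $s^2=o(n)$ and $s\log p=o(n)$, so in that setting sufficiency in the first row is theirs. R. J. Tibshirani [13] computed the extra degrees of freedom caused by refitting in orthogonal designs. Mikkelsen and Hansen [11] expressed them in general designs through a derivative in the penalty, an idea related to the differentiation step in our Theorem 2. To our knowledge, the threshold in the second row, the lower bounds for every design, and the result for arbitrary strength are new.

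## 2. The Estimators: LASSO and its Modifications

**1. LASSO.** For $\lambda>0$, let $\hat\beta_\lambda$ minimize $\frac12\|y_2-F\beta\|^2+\lambda\|\beta\|_1$. Write $\hat D_\lambda=F\hat\beta_\lambda$ and $r_\lambda=y_2-\hat D_\lambda$. Let $\hat T_\lambda$ be the support of $\hat\beta_\lambda$, and $P_\lambda$ the projection onto the selected columns. In our scaling, the penalty of [4] is $\lambda_L$, equal to a constant $c>1$ times the $(1-1/p)$-quantile of $\|F'g\|_\infty$, where $g\sim N(0,I_n)$.

**2. Square-root LASSO.** This estimator minimizes $\|y_2-F\beta\|+\omega\|\beta\|_1$, where $\omega$ is $c$ times the $(1-1/p)$-quantile of $\|F'g\|_\infty/\|g\|$. By Lemma 2 below, it is LASSO with a data-dependent penalty.

We call these two choices the *plug-in penalties*. More generally, fix $c_0\in(1,c)$ and $c_1\ge2c$, and put
$$\ell=\sqrt{2\log p},\qquad \lambda_0=c_0\ell,\qquad \Lambda=[c_0\ell,c_1\ell].$$
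A random penalty $\hat\lambda$ is *admissible* if $\hat\lambda\in\Lambda$ wp $\to1$. We drop the subscript $\lambda$ when $\lambda=\hat\lambda$.

**3. Second stage.** Each estimator has the form $\hat\alpha=\tilde D'y_1/\tilde D'y_2$, and is set to zero if $\hat T=\emptyset$. The three choices are
$$\hat\alpha_L:\ \tilde D=\hat D,\qquad \hat\alpha_P:\ \tilde D=Py_2,\qquad \hat\alpha_F:\ \tilde D=Py_2-\hat k(I-P)y_2,$$
where, for a fixed $C_F\ge0$,
$$\hat k=\inf_{x\in\mathbb R}\frac{\|P(y_1-xy_2)\|^2}{\|(I-P)(y_1-xy_2)\|^2}-\frac{C_F}{n-|\hat T|}.$$
Thus $\hat\alpha_P$ is the Post-LASSO estimator. The estimator $\hat\alpha_F$ is LIML ($C_F=0$) or Fuller's estimator [8] on the selected instruments. The latter appears in the simulations of [4].

## 3. Exact Conditions for Oracle Efficiency

### 3.1. Regularity Conditions

**Condition AS.** *$D=F\beta_0+a$, where $\|\beta_0\|_0\le s$ and $\|a\|\lesssim\sqrt s$.*

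Let $\phi_{\min}(m)$ and $\phi_{\max}(m)$ be the extreme values of $\|F\delta\|^2$ over unit vectors with $\|\delta\|_0\le m$.

**Condition SE.** *There are constants $0<\kappa'\le\kappa''<\infty$ such that, for each fixed $C\ge 1$ and all large $n$,*
$$\kappa'\le\phi_{\min}(Cs)\le\phi_{\max}(Cs)\le\kappa''.$$

This is the form of the condition used in [5]. It holds whenever the $s\log n$-sparse eigenvalues are bounded above and away from zero, as in the random designs given as examples in [4]. The wording in [4] lets $\kappa'$ and $\kappa''$ depend on $C$. Section 5 shows that this difference matters.

### 3.2. Results on the First Stage

Fix $\theta\in(0,1)$ with $(1-\theta)c_0>1$. The events
$$\mathcal G=\{\|F'v\|_\infty\le(1-\theta)\lambda_0\},\qquad \mathcal G'=\mathcal G\cap\{|\|v\|-\sqrt n|\le n^{1/4}\}$$
hold wp $\to1$ and do not involve $D$. The four lemmas below assume Conditions AS and SE and that $n$ is large. Their constants do not depend on $\beta_0$. The first two rest on standard arguments; see [3, 7].

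**Lemma 1 (The LASSO Path).** *On $\mathcal G$, the following hold for all $\lambda\in\Lambda$.*

*(i) $\|\hat D_\lambda-D\|\le C\sqrt s\,\ell$.*

*(ii) The set $E_\lambda=\{j:|f_j'r_\lambda|=\lambda\}\supset\hat T_\lambda$ has at most $Cs$ elements, and $\hat\beta_\lambda$ is unique.*

*(iii) With $T=\hat T_\lambda$ and $u_\lambda=F_T(F_T'F_T)^{-1}\operatorname{sign}(\hat\beta_{\lambda,T})$,*
$$P_\lambda y_2=\hat D_\lambda+\lambda u_\lambda,\qquad |T|/\kappa''\le\|u_\lambda\|^2\le|T|/\kappa'.$$
*Also, $\partial_\lambda\hat D_\lambda=-u_\lambda$ except at finitely many points.*

*(iv) At most $Cs$ indices $j$ satisfy $\sup_{\lambda\in\Lambda}|f_j'(D-\hat D_\lambda)|\ge\theta\lambda_0/2$.*

**Lemma 2 (Plug-in Penalties Are Admissible).** *We have $\lambda_L\in\Lambda$ and $(1-o(1))c\ell\le\sqrt n\,\omega\le(\sqrt2+o(1))c\ell$. On $\mathcal G'$, the map $\lambda\mapsto\omega\|r_\lambda\|$ sends $\Lambda$ into itself with Lipschitz constant at most $C\omega\sqrt s=o(1)$. The $\sqrt{\text{LASSO}}$ estimator equals $\hat\beta_\lambda$ at its fixed point.*

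Lemma 1 is deterministic, so it applies with $v=0$. We denote the resulting noiseless quantities by $\beta^*_\lambda$, $D^*_\lambda$, $r^*_\lambda$ and $u^*_\lambda$. The comparison with the noiseless LASSO in the next lemma follows van de Geer [14, Section 8].

**Lemma 3 (Comparison with the Noiseless LASSO).** *There is a nonrandom set $J$ with $|J|\le Cs$ such that, on $\mathcal G$ and for all $\lambda\in\Lambda$, the vector $\Delta_\lambda=\hat\beta_\lambda-\beta^*_\lambda$ is supported on $S_\lambda=J\cup\hat T_\lambda$, and*
$$\|\Delta_\lambda\|+\ell\,|\hat T_\lambda\setminus J|^{1/2}+\|F_{S_\lambda}'v\|\le C\|F_J'v\|.$$

**Lemma 4 (Selection Stays in a Fixed Set).** *There is a nonrandom set $\bar J$ with $|\bar J|\le Cs$ such that, wp $\to1$, $\hat T_\lambda\subset\bar J$ for all $\lambda\in\Lambda$.*

Under margin conditions, the selected set is itself nonrandom wp $\to1$ [15]. Lemma 4 needs no margin, which is important because the least favorable first stages below have none. Its proof combines the Lipschitz property of LASSO with Gaussian concentration, as is done for the prediction error in [1].

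### 3.3. Results on the IV Estimators

Put $b_n=s$ for $\hat\alpha_L$, and $b_n=s\ell$ for $\hat\alpha_P$ and $\hat\alpha_F$.

**Theorem 1 (Upper Bound on the Selection Bias).** *Suppose Conditions AS and SE hold, $s\log p=o(\mu^2)$, and the penalty is admissible. Then each of the three estimators satisfies*
$$\mu(\hat\alpha-\alpha)=D'\epsilon/\mu+o_P(1)+O_P(b_n/\mu).$$

For $\hat\alpha_L$ and $\hat\alpha_P$, the proof does not need normality. It uses only independent centered errors with bounded variances, $\Pr(\mathcal G)\to1$, and $\|F'\epsilon\|_\infty\lesssim_P\ell$. It proceeds by bounding $\|\tilde D-D\|$ and $\epsilon'(\tilde D-D)$. These are the only features of the first stage needed in the proof of Theorem 1 of [4], so the improved conditions also suffice for the model with controls considered there.

**Theorem 2 (The Bound Is Attained on Every Design).** *Let $F$ be any sequence of designs obeying Condition SE. Let $s\to\infty$, and let $\underline\mu$ be any positive sequence with $s\log p=o(\underline\mu^2)$. Take any of the three estimators with either plug-in penalty. Then there are first stages $D=F\beta_0$ with $\|\beta_0\|_0\le s$ and $\underline\mu\le\mu=(1+o(1))\underline\mu$ such that*
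$$\mu(\hat\alpha-\alpha)=D'\epsilon/\mu+o_P(1)+\big(\rho B_n+o_P(1)\big)\,b_n/\mu,$$
*for random variables $B_n$ with $\liminf\mathrm EB_n>0$ and $\limsup\mathrm EB_n^2<\infty$.*

**Theorem 3 (Necessary and Sufficient Growth Conditions).** *Let $F$ obey Condition SE, let $\rho\ne0$ and $s\log p=o(\underline\mu^2)$, and use either plug-in penalty. The estimator is oracle-efficient along every sequence $D$ obeying Condition AS with $\mu\ge\underline\mu$ if and only if*
$$s^2=o(\underline\mu^2)\quad\text{for }\hat\alpha_L,\qquad\qquad s^2\log p=o(\underline\mu^2)\quad\text{for }\hat\alpha_P\text{ and }\hat\alpha_F.$$

If $\rho\ne0$ and $b_n/\mu\to\infty$, Theorem 2 and the Paley–Zygmund inequality give an error of order $b_n/\mu^2$ with probability bounded away from zero. The oracle rate is then lost as well.

Orthonormal designs show the mechanism. Suppose $f_j'D=\lambda$, and write $\xi=f_j'v$. Up to a negligible event, instrument $j$ is selected when $\xi>0$. Under LASSO it contributes $\xi^21\{\xi>0\}$ to $v'\tilde D$, with mean $1/2$. After refitting it contributes $\xi(\lambda+\xi)1\{\xi>0\}$, with mean $1/2+\lambda/\sqrt{2\pi}$. LIML and Fuller subtract only a term of order $s$ in total, so they cannot remove $s$ such contributions.

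No such calculation is available in a general design. The proof instead places the first stage at a vertex of the LASSO dual polytope. It then identifies the Post-LASSO bias with $\lambda$ times the rate at which the LASSO bias falls as the first stage leaves that vertex.

## 4. Properties of the IV Estimators with Instruments of Arbitrary Strength

Sparse first stages are known to perform poorly with weak signals [9], and conditional tests after instrument selection are developed in [6]. The next result gives the guarantee that selection alone provides.

**Theorem 4 (Error When Some Instrument Is Selected).** *Let $F$ obey Condition SE.*

*(i) Suppose Condition AS holds, and let $\hat\lambda$ be admissible and depend on the data only through $y_2$. Then*
$$|\hat\alpha-\alpha|\,1\{\hat T\ne\emptyset\}\le\frac{K|\rho|\sqrt{2\log s}+O_P(1)}{\hat\lambda},$$
*with $K=1$ for $\hat\alpha_L$ and $K=\sqrt{\kappa''/\kappa'}$ for $\hat\alpha_P$.*

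*(ii) Let $s\to\infty$ and $\hat\lambda=\lambda_L$. There are first stages $D=F\beta_0$ with $\|\beta_0\|_0\le s$ such that, with probability bounded away from zero, $\hat T\neq\emptyset$ and*
$$\hat\alpha_L-\alpha=\hat\alpha_P-\alpha=\frac{\rho\sqrt{2\log s}+O(1)}{\lambda_L}.$$

*Consequently, let $\rho\ne0$ and $\hat\lambda=\lambda_L$. For either estimator, $\Pr(\hat T\ne\emptyset,\ |\hat\alpha-\alpha|>x)\to0$ for all $x>0$ and all sequences $D$ obeying Condition AS if and only if $\log s=o(\log p)$.*

The guarantee concerns the joint probability of reporting an estimate and being wrong. It does not condition on selection when selection is rare.

When $\mu^2=o(n)$, the error of ordinary least squares tends to $\rho$. Hence $\sqrt{2\log s}/\lambda_L$ is the worst-case error of $\hat\alpha_L$ relative to least squares, with the exact leading constant on every design. In this sense the penalty acts like a relative-bias critical value of Stock and Yogo [12]. For $\hat\alpha_P$ we obtain the exact order but not the exact constant.

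## 5. The Role of the Sparse Eigenvalue Condition

The inequality $\phi_{\max}(Cs)\le\lceil C\rceil\phi_{\max}(s)$ always holds. If this linear growth in $C$ actually occurs, both logarithms in the condition of [4] can be needed, even without refitting.

**Theorem 5 (A Design on Which Both Logarithms Are Needed).** *Let $p=n-1$ and $s=\lceil\sqrt n/\log n\rceil$, so that $s^2\log p=o(n)$ and $s^2\log^2p\sim n$. There are designs with $F'F\succeq I/2$ and $\phi_{\max}(Cs)\le2+12C$ for all $C\ge1$, and $s$-sparse first stages with $\mu^2=n$, on which $\hat\alpha_L$ with penalty $\lambda_L$ is not oracle-efficient when $\rho\ne0$.*

These designs satisfy the eigenvalue conditions of [4] as literally worded. The assertion made there is therefore correct for LASSO over that whole class. By Theorem 3, the condition can nevertheless be weakened on every design with bounded sparse eigenvalues.

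## Appendix A. Notation

All objects may depend on $n$. The norm $\|\cdot\|$ is Euclidean, $F_S$ is the submatrix with columns in $S$, and $\bar\Phi$ is the standard normal upper tail. We write $x\lesssim y$ for $x\le Cy$, $x\lesssim_Py$ for $x=O_P(y)$, and "wp $\to1$" for "with probability tending to one". The constant $C$ may change from line to line. We decompose $\epsilon=\rho v+\eta$, where $\eta$ is Gaussian and independent of $v$. Two standard facts are used repeatedly.

**(F1)** A vector $\beta$ solves the LASSO problem if and only if $f_j'(y_2-F\beta)\in\lambda\,\partial|\beta_j|$ for all $j$. The residual $r_\lambda$ is the projection of $y_2$ onto $\{x:\|F'x\|_\infty\le\lambda\}$. Hence $r_\lambda$ and $\hat D_\lambda$ are unique, continuous in $\lambda$, and 1-Lipschitz in $y_2$.

**(F2)** An $L$-Lipschitz function of $v$ exceeds its median by $x$ or more with probability at most $e^{-x^2/(2L^2)}$, and has variance at most $L^2$. If it is nonnegative, it is therefore within $O_P(L)$ of its root mean square.

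## Appendix B. Proofs of Lemmas 1–4

**Proof of Lemma 1.** Step 0. Let $x_\lambda$, $\lambda\in\Lambda$, be a continuous piecewise linear curve, possibly constant, with $\|x_{\lambda_0}\|+\int_\Lambda\|\partial_\lambda x_\lambda\|d\lambda\le R$. If $R^2/\tau^2\lesssim s$, then
$$\#\{j:\sup_\lambda|f_j'x_\lambda|\ge\tau\}\le\kappa''R^2/\tau^2. \tag{2}$$
Indeed, for $|S|\lesssim s$, Minkowski's inequality gives
$$\Big(\sum_{j\in S}\sup_\lambda|f_j'x_\lambda|^2\Big)^{1/2}\le\|F_S'x_{\lambda_0}\|+\int_\Lambda\|F_S'\partial_\lambda x_\lambda\|d\lambda\le\sqrt{\kappa''}R.$$
So the set in (2) has no subset of size $\lfloor\kappa''R^2/\tau^2\rfloor+1$.

Step 1. Let $\delta=\hat\beta_\lambda-\beta_0$, and let $T_0$ be the support of $\beta_0$. Comparing the objective at $\hat\beta_\lambda$ and $\beta_0$ gives, on $\mathcal G$,
$$\tfrac12\|\hat D_\lambda-D\|^2\le\tfrac12\|a\|^2+2\lambda\sqrt s\|\delta_{T_0}\|-\theta\lambda\|\delta_{T_0^c}\|_1.$$
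Split $T_0^c$ into blocks of size $Ls$, in decreasing order of $|\delta_j|$. The Euclidean norm of each block after the first is at most $(Ls)^{-1/2}$ times the $\ell_1$-norm of the preceding block. Applying Condition SE to $T_0$ joined with the first block, and to each later block, gives
$$\sqrt{\kappa'}\|\delta_{T_0}\|\le\|F\delta\|+\sqrt{\kappa''/(Ls)}\,\|\delta_{T_0^c}\|_1.$$
Take an integer $L\ge4\kappa''/(\kappa'\theta^2)$. Then
$$\tfrac12\|\hat D_\lambda-D\|^2\le\tfrac12\|a\|^2+2\lambda\sqrt{s/\kappa'}\,(\|\hat D_\lambda-D\|+\|a\|),$$
which implies (i).

Step 2. If $j\in E_\lambda$, then $|f_j'(D-\hat D_\lambda)|\ge\theta\lambda_0$. So (i) and (2) give $|E_\lambda|\le Cs$. These columns are linearly independent, which proves (ii). The formula in (iii) follows from (F1), and the bounds follow from Condition SE. By (F1), the penalties with a given signed support form an interval, which gives the derivative. The curve $D-\hat D_\lambda$ therefore has length at most $C\sqrt s\,\ell$, and (2) gives (iv). ∎

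**Proof of Lemma 2.** Using one coordinate for the lower bound and a union bound for the upper bound, the quantile of $\|F'g\|_\infty$ at any level $1-(1+o(1))/p$ lies between $(1-o(1))\ell$ and $(\sqrt2+o(1))\ell$. Since $\log p=o(n)$, for each fixed $x>0$ we have $\Pr(|\|g\|/\sqrt n-1|>x)=o(1/p)$. This proves the claims about $\lambda_L$ and $\omega$.

On $\mathcal G'$, Lemma 1 shows that $\|r_\lambda\|=(1+o(1))\sqrt n$ uniformly on $\Lambda$, and that $r_\lambda$ is $C\sqrt s$-Lipschitz in $\lambda$. So the map is a contraction of $\Lambda$.

Let $\hat\lambda$ be its fixed point and $r=r_{\hat\lambda}$. Since $\|F'r\|_\infty\le\omega\|r\|$, every $\beta$ satisfies
$$\|y_2-F\beta\|+\omega\|\beta\|_1\ge r'y_2/\|r\|,$$
with equality at $\hat\beta_{\hat\lambda}$. Equality forces $\beta$ to be supported on $E_{\hat\lambda}$ and $y_2-F\beta=\tau r$ for some $\tau$. Then $(1-\tau)r$ lies in the span of $F_{E_{\hat\lambda}}$. The projection of $r$ on that span has norm at most $C\sqrt s\,\ell<\|r\|$. Hence $\tau=1$ and $\beta=\hat\beta_{\hat\lambda}$. ∎

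**Proof of Lemma 3.** Let $J=\{j:\sup_{\lambda\in\Lambda}|f_j'r_\lambda^*|\ge\theta\lambda_0/2\}$. Lemma 1(iv) with $v=0$ gives $|J|\le Cs$. By (F1), $J$ contains the support of every $\beta_\lambda^*$.

Fix $\lambda$ and drop it from the notation. Since $r-r^*=v-F\Delta$,
$$v'F\Delta=\|F\Delta\|^2+\sum_jd_j,\qquad d_j:=\Delta_jf_j'(r-r^*)\ge0, \tag{3}$$
where the sign follows from the monotonicity of $\partial|\cdot|$. For $j\in\hat T\setminus J$ we have $d_j\ge(1-\theta/2)\lambda_0|\Delta_j|\ge\Delta_jf_j'v$. Therefore
$$\kappa'\|\Delta\|^2\le\|F\Delta\|^2\le\sum_{j\in J}(\Delta_jf_j'v-d_j)\le\|\Delta\|\,\|F_J'v\|. \tag{4}$$
This bounds $\|\Delta\|$ and $\|F\Delta\|$ by $C\|F_J'v\|$.

For $j\in\hat T\setminus J$ we also have $|f_j'F\Delta|\ge|f_j'(r-r^*)|-|f_j'v|\ge\theta\lambda_0/2$. Thus $|\hat T\setminus J|(\theta\lambda_0/2)^2\le\kappa''\|F\Delta\|^2$. Finally, $\|F_S'v\|^2\le\|F_J'v\|^2+|\hat T\setminus J|\lambda_0^2$. ∎

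**Proof of Lemma 4.** By (F1), $Z_j=\sup_{\lambda\in\Lambda}|f_j'r_\lambda|$ is 1-Lipschitz in $v$. Let $\bar J$ consist of the $j$ for which the median of $Z_j$ is at least $\theta\lambda_0$. Selection of $j$ requires $Z_j\ge\lambda_0$. By (F2), the probability that some $j\notin\bar J$ is selected for some $\lambda\in\Lambda$ is at most $p\exp(-(1-\theta)^2\lambda_0^2/2)\to0$.

Now let $j\in\bar J$. With probability at least $1/4$, the three events $Z_j\ge\theta\lambda_0$, $|f_j'v|\le\theta\lambda_0/2$ and $\mathcal G$ occur together. In that case $j$ is among the at most $Cs$ indices in Lemma 1(iv). Summing over $j$ gives $|\bar J|/4\le Cs$. ∎

## Appendix C. Proof of Theorem 1

Step 1. Let $e$ be $\epsilon$ or $v$. Then $\mathrm E\|F_J'e\|^2\lesssim s$ and $\|F'e\|_\infty\lesssim_P\ell$. By Lemma 3, uniformly on $\Lambda$,
$$\|F_{S_\lambda}'e\|^2\le\|F_J'e\|^2+|\hat T_\lambda\setminus J|\,\|F'e\|_\infty^2\lesssim_Ps.$$
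Together with Lemmas 1 and 3, this gives
$$\sup_{\lambda\in\Lambda}\big(|e'F\Delta_\lambda|+|e'u_\lambda|+\|P_\lambda e\|^2\big)\lesssim_Ps. \tag{5}$$
The noiseless path is nonrandom, so
$$\mathrm E\sup_{\lambda\in\Lambda}|e'(D_\lambda^*-D)|\lesssim\|D^*_{\lambda_0}-D\|+\int_\Lambda\|u^*_\lambda\|d\lambda\lesssim\sqrt s\,\ell.$$
Now $\hat D-D=F\Delta+(D^*-D)$ and $Py_2=\hat D+\hat\lambda u$. For $\hat\alpha_L$ and $\hat\alpha_P$ we conclude that
$$\|\tilde D-D\|\lesssim_P\sqrt s\,\ell,\qquad|e'(\tilde D-D)|\lesssim_Pb_n+\sqrt s\,\ell. \tag{6}$$

Step 2. Taking $x=\alpha$ in the definition of $\hat k$ and using (5) gives $|\hat k|\lesssim_Ps/n$. Also, $\|(I-P)y_2\|\le\|r\|\lesssim_P\sqrt n$. So the instruments of $\hat\alpha_F$ and $\hat\alpha_P$ differ by a vector of norm $O_P(s/\sqrt n)$, whose inner product with $e$ is $O_P(s)$. Hence (6) holds for $\hat\alpha_F$ too.

Step 3. By (6) and $s\ell^2=o(\mu^2)$,
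$$\tilde D'y_2=\mu^2+D'v+(\tilde D-D)'D+(\tilde D-D)'v=\mu^2(1+o_P(1)).$$
Therefore
$$\mu(\hat\alpha-\alpha)=(1+o_P(1))\,\{D'\epsilon+\epsilon'(\tilde D-D)\}/\mu, \tag{7}$$
and (6) completes the proof. ∎

## Appendix D. Proof of Theorem 2

Step 0 (A vertex). Condition SE gives $|f_j'f_l|\le1-\kappa'$ for $j\ne l$. The set
$$\{x\in\operatorname{span}(f_1,\dots,f_s):\|F'x\|_\infty\le1\}$$
is a bounded polytope of dimension $s$. Its face $\{f_1'x=1\}$ contains $f_1$, and hence contains a vertex $w$. At least $s$ linearly independent constraints are active at a vertex. So there is a set $A$ of $s$ indices with
$$z_j:=f_j'w\in\{-1,1\}\ \ (j\in A),\qquad f_1'w=1,\qquad\|F'w\|_\infty\le1,\qquad\|w\|^2\le s/\kappa'. \tag{8}$$
The last bound holds because $w$ lies in the span of $s$ columns and has inner product at most one in absolute value with each. Put $h=w-f_1$, so that $\|h\|\le\|w\|$.

Step 1 (A segment of first stages). For LASSO, let $\bar\lambda=\lambda_L$. For $\sqrt{\text{LASSO}}$, let $\bar\lambda>0$ solve $\bar\lambda^2=\omega^2(n+\bar\lambda^2\|w\|^2)$. Since $\omega\|w\|\to0$, in both cases $\bar\lambda\in\Lambda$. For a constant $M$ chosen below and $t\in[0,M]$, set
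$$x_t=(\bar\lambda-t)w+tf_1,\qquad D_t=\underline\mu f_1+x_t.$$
Each $D_t$ is $s$-sparse, and $\underline\mu\le f_1'D_t\le\|D_t\|=(1+o(1))\underline\mu$. Moreover,
$$f_1'x_t=\bar\lambda,\qquad|f_j'x_t|\le\bar\lambda-\kappa't\quad(j\ne1).$$
By (F1), the noiseless LASSO for $D_t$ at penalty $\bar\lambda$ has fit $\underline\mu f_1$ and residual $x_t$.

Let $J_t$ and $\Delta_t$ be the objects of Lemma 3 for $D_t$ at penalty $\bar\lambda$, and put $H(t)=v'F\Delta_t$. The terms in (3) now satisfy
$$d_j\ge\kappa't|\Delta_{tj}|\qquad(j\ne1). \tag{9}$$

Step 2 ($H$ falls by a multiple of $s$). If $S$ is nonrandom with $|S|\lesssim s$ and the functions $\psi_j$ are 1-Lipschitz, then the norm of $(\psi_j(f_j'v))_{j\in S}$ is $\sqrt{\kappa''}$-Lipschitz in $v$. We apply (F2) to such norms.

At $t=0$, for $j\in A$,
$$z_jf_j'F\Delta_0=z_jf_j'v+\bar\lambda-z_jf_j'r_{\bar\lambda}\ge z_jf_j'v.$$
By (3), wp $\to1$,
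$$H(0)\ge\|F\Delta_0\|^2\ge\frac1{\kappa''}\sum_{j\in A}(z_jf_j'v)_+^2\ge\frac s{3\kappa''}. \tag{10}$$

At $t=M$, (4) and (9) give
$$\kappa'\|\Delta_M\|\le|f_1'v|+\Big(\sum_{j\in J_M}(|f_j'v|-\kappa'M)_+^2\Big)^{1/2}\le C\gamma_M\sqrt s+O_P(1),$$
where $\gamma_M^2=\mathrm E(|N(0,1)|-\kappa'M)_+^2$. Also $\|F_{J_M}'v\|\le C\sqrt s$ wp $\to1$. So Lemma 3 gives $H(M)\le C\gamma_Ms$ wp $\to1$, with $C$ independent of $M$. Since $\gamma_M\to0$ as $M\to\infty$, we can fix $M$ so that, wp $\to1$,
$$H(0)-H(M)\ge s/(4\kappa''). \tag{11}$$

Step 3 (The penalty actually used). Let $\hat\lambda_t$ be the plug-in penalty for the data $D_t+v$. Let $\hat D_t$, $P_t$ and $u_t$ be computed from these data at this penalty, and put $\hat H(t)=v'(\hat D_t-\underline\mu f_1)$. For LASSO, $\hat\lambda_t=\bar\lambda$ and $\hat H=H$.

For $\sqrt{\text{LASSO}}$, (F1) and the contraction in Lemma 2 show that, on $\mathcal G'$, the map $t\mapsto\hat\lambda_t$ is Lipschitz with constant at most $2\omega\|h\|=o(1)$. The residual at penalty $\bar\lambda$ is $v+x_t-F\Delta_t$, which is within $O_P(\sqrt s)$ of $v+\bar\lambda w$. By (F2) and the definition of $\bar\lambda$,
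$$\omega\|r_{\bar\lambda}\|=\bar\lambda+O_P(\omega\sqrt s).$$
The contraction property then gives $\hat\lambda_t-\bar\lambda=o_P(1)$. By Lemma 1(iii) and (5),
$$\hat H(t)=H(t)+o_P(s),\qquad t=0,M. \tag{12}$$

Step 4 (The unrefitted estimator). Take $D=D_0$ and $B_n=1_{\mathcal G}H(0)/s$. By (3) and Lemma 3, $0\le B_n\le C\|F_{J_0}'v\|^2/s$, so $\mathrm EB_n^2\lesssim1$. By (10), $\liminf\mathrm EB_n>0$. By (12),
$$v'(\hat D_0-D_0)=\hat H(0)-v'x_0=s(B_n+o_P(1))+O_P(\sqrt s\,\ell). \tag{13}$$

Step 5 (The refitted estimator). On $\mathcal G'$, the curve $t\mapsto\hat D_t$ is Lipschitz and
$$\hat D_t=P_t(D_t+v)-\hat\lambda_tu_t.$$
The pair $(P_t,u_t)$ takes finitely many values. Two Lipschitz functions have the same derivative almost everywhere on the set where they agree. Since $\partial_tD_t=-h$, it follows that $\partial_t\hat D_t=-P_th-(\partial_t\hat\lambda_t)u_t$ almost everywhere. Thus
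$$\int_0^Mv'P_th\,dt=\hat H(0)-\hat H(M)-\int_0^M(\partial_t\hat\lambda_t)\,v'u_t\,dt. \tag{14}$$

By Lemma 3, $|v'P_th|+|v'u_t|\le C\sqrt s\,\|F_{J_t}'v\|$ on $\mathcal G'$. Hence
$$\sup_{t\in[0,M]}\mathrm E\big[1_{\mathcal G'}(|v'P_th|+|v'u_t|)^2\big]\lesssim s^2. \tag{15}$$
So the last integral in (14) is $o_P(s)$. By (11) and (12), the left side of (14) is at least $s/(5\kappa'')$ on an event $\mathcal E\subset\mathcal G'$ whose probability tends to one. By Fubini's theorem, there is a nonrandom $t=t_n\in[0,M]$ with
$$\mathrm E[1_{\mathcal E}\,v'P_th]\ge s/(6M\kappa'').$$

Take $D=D_t$ and $B_n=1_{\mathcal E}\,\bar\lambda\,v'P_th/(s\ell)$. The last display and (15) give the required moments. By Lemma 1(i), $\|\hat D_t-\underline\mu f_1\|\le C\sqrt s\,\ell=o(\underline\mu)$ on $\mathcal G'$. Condition SE then forces $f_1$ to be selected. Since $D_t=(\underline\mu+\bar\lambda)f_1+(\bar\lambda-t)h$, we obtain
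$$v'(P_ty_2-D_t)=v'P_tv+(\bar\lambda-t)(v'P_th-v'h)=s\ell B_n+O_P(s+\sqrt s\,\ell). \tag{16}$$

Step 6 (Conclusion). For $\hat\alpha_L$ and $\hat\alpha_P$, the instrument $\tilde D$ is independent of $\eta$. So $|\eta'(\tilde D-D)|\lesssim_P\sqrt s\,\ell=o(\mu)$. Substituting $\epsilon=\rho v+\eta$ and (13) or (16) into (7) proves the theorem for these two estimators. By Step 2 of Appendix C, passing from $\hat\alpha_P$ to $\hat\alpha_F$ changes $\epsilon'\tilde D$ by $O_P(s)=o_P(s\ell)$. ∎

## Appendix E. Proof of Theorem 3

Sufficiency follows from Theorem 1 and Lemma 2.

For necessity, pass to a subsequence along which $b_n/\underline\mu$ is bounded away from zero. Since $\underline\mu/\ell\to\infty$, both $s$ and $\underline\mu s/b_n$ tend to infinity. Replace $s$ by $\min\{s,\lceil\underline\mu s/b_n\rceil\}$. This preserves Condition SE and makes $b_n\asymp\underline\mu$.

Theorem 2 then gives first stages for which
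$$\mu(\hat\alpha-\alpha)=X_n+o_P(1),\qquad X_n=D'\epsilon/\mu+\rho B_nb_n/\mu.$$
The variables $X_n$ are bounded in $L^2$, and $|\mathrm EX_n|$ is bounded away from zero. By uniform integrability, they cannot converge in law to a centered normal variable. ∎

## Appendix F. Proof of Theorem 4

Step 1 (Upper bound). By Lemma 4, we may assume $\emptyset\ne\hat T\subset\bar J$. A union bound gives
$$V:=\|F_{\bar J}'v\|_\infty\le\sqrt{2\log s}+O_P(1).$$
Write $\hat\alpha-\alpha=(\rho\tilde D'v+\tilde D'\eta)/\tilde D'y_2$.

For $\hat\alpha_L$, (F1) gives
$$\hat D'y_2\ge\hat\lambda\|\hat\beta\|_1\ge\hat\lambda\|\hat D\|,\qquad|\hat D'v|\le V\|\hat\beta\|_1.$$
For $\hat\alpha_P$, we have $\tilde D'y_2=\|Py_2\|^2$ and $|\tilde D'v|\le\|Py_2\|\,\|Pv\|$. Since $\hat D'u=\|\hat\beta\|_1\ge0$, Lemma 1(iii) and Condition SE give
$$\|Py_2\|\ge\hat\lambda\sqrt{|\hat T|/\kappa''},\qquad\|Pv\|\le V\sqrt{|\hat T|/\kappa'}.$$
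In both cases $|\tilde D'v|/\tilde D'y_2\le KV/\hat\lambda$. Given $y_2$, the term $\tilde D'\eta/\tilde D'y_2$ is centered normal with standard deviation at most $C/\hat\lambda$. This proves (i).

Step 2 (Selecting exactly one instrument). Take $w$, $A$ and $z_j$ from (8), and write $\lambda=\lambda_L$. For a small constant $\zeta>0$, define $t$ by $s\bar\Phi(t)=\zeta$. Then $t=\sqrt{2\log s}+o(1)<\lambda$. Let $D=(\lambda-t)w$.

Fix $j\in A$, and put
$$\xi_j=z_jf_j'v,\qquad r^{(j)}=y_2-(\xi_j-t)z_jf_j.$$
The vector $r^{(j)}$ is independent of $\xi_j$, and $z_jf_j'r^{(j)}=\lambda$. By (F1), $\hat T=\{j\}$ whenever $\xi_j>t$ and $|f_l'r^{(j)}|<\lambda$ for all $l\ne j$.

Write $\varrho_l=f_l'f_j$. The variable $f_l'r^{(j)}$ is normal with mean $(\lambda-t)f_l'w+tz_j\varrho_l$ and variance at most one. In particular,
$$\Pr(|f_l'r^{(j)}|\ge\lambda)\le2\bar\Phi\big(t(1-|\varrho_l|)\big).$$
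We sum these probabilities over three groups of indices $l\ne j$, counting the first two groups by (2).

- At most $\kappa''t^4$ indices have $|\varrho_l|>t^{-2}$. They contribute at most $2\kappa''t^4\bar\Phi(\kappa't)=o(1)$.
- Among the others, at most $Cs$ have $|f_l'w|\ge\theta/2$. Each contributes at most $2\bar\Phi(t-1/t)\le6\bar\Phi(t)$, for a total of at most $C\zeta$.
- For the remaining indices, the mean is at most $\theta\lambda$ in absolute value. They contribute at most $2p\bar\Phi((1-\theta)\lambda)=o(1)$.

Fix $\zeta$ so that the total is at most $1/2$ for large $n$, uniformly in $j$.

Step 3 (Lower bound). Consider the event that $t<\xi_j\le t+1$, that $|f_j'\eta|\le\sigma_\epsilon$, and that $|f_l'r^{(j)}|<\lambda$ for all $l\ne j$. The three requirements are independent, so for large $n$ the event has probability at least $\bar\Phi(t)/4$. These events are disjoint across $j\in A$, so their union has probability at least $\zeta/4$. On the $j$th event,
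$$\hat\alpha_L-\alpha=\hat\alpha_P-\alpha=\frac{\rho\xi_j+z_jf_j'\eta}{\lambda+\xi_j-t}=\frac{\rho\sqrt{2\log s}+O(1)}\lambda.$$
This proves (ii). The final assertion follows from (i), (ii) and $\lambda_L\asymp\ell$, passing to a subsequence for necessity. ∎

## Appendix G. Proof of Theorem 5

Step 1 (The design). Let $q_0,\dots,q_p$ be an orthonormal basis of $\mathbb R^n$, and let $\nu=\sqrt{1-8/s}$. Set $f_j=q_j$ for $1\le j\le s$, and
$$f_j=\frac2s\sum_{i=1}^sq_i+\frac2{\sqrt s}q_0+\nu q_j\quad(j>s),\qquad D=\sqrt{n/s}\,\sum_{i=1}^sq_i.$$
With $\Sigma=\sum_{j>s}\delta_j$,
$$\|F\delta\|^2=\sum_{i=1}^s(\delta_i+2\Sigma/s)^2+4\Sigma^2/s+\nu^2\sum_{j>s}\delta_j^2.$$
For large $n$, this lies between $\|\delta\|^2/2$ and $2\|\delta\|^2+12\Sigma^2/s$. The eigenvalue bounds follow.

Step 2 (The LASSO solution). Let $\xi_j=q_j'v$ and $\lambda=\lambda_L$. The proof that $\lambda_L\in\Lambda$ did not use Condition SE, so $\max_j|\xi_j|\le\lambda$ wp $\to1$. Put $m(\tau)=\nu^{-1}\sum_{j>s}(\xi_j-\tau)_+$, and consider the equation
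$$4m(\tau)/s=\lambda+\nu\tau+2\xi_0/\sqrt s.$$
Wp $\to1$, we have $m(\lambda)=0$ and $m(\ell/4)\ge n^{15/16-o(1)}\gg s\ell$. So there is a root $\tau\in[\ell/4,\lambda]$, and $m:=m(\tau)\asymp s\ell$. Define
$$\beta_i=\sqrt{n/s}+\xi_i-\lambda-2m/s\quad(1\le i\le s),\qquad\beta_j=(\xi_j-\tau)_+/\nu\quad(j>s).$$
The first $s$ coefficients are positive. The residual $r=y_2-F\beta$ satisfies $f_i'r=\lambda$ for $i\le s$, and
$$f_j'r=\lambda-\nu(\tau-\xi_j)_+\in[-\lambda,\lambda]\qquad(j>s).$$
By (F1), $\beta$ is the LASSO solution.

Step 3 (The bias). The explicit solution gives $\|\hat D-D\|^2\lesssim_Ps\ell^2=o(n)$ and
$$v'(\hat D-D)=\sum_{i=1}^s\xi_i(\xi_i-\lambda)+\frac{2m\xi_0}{\sqrt s}+\sum_{j>s}\xi_j(\xi_j-\tau)_+.$$
The first two terms are $O_P(s+\sqrt s\,\ell)=o_P(\sqrt n)$. The last lies between $\tau\nu m$ and $\lambda\nu m$, and both are of order $s\ell^2\asymp\sqrt n$. Hence (7) holds. Since $\eta'(\hat D-D)=o_P(\sqrt n)$,
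$$\sqrt n(\hat\alpha_L-\alpha)=D'\epsilon/\sqrt n+\rho B_n+o_P(1),$$
with $B_n$ between two positive constants. The argument of Appendix E completes the proof. ∎
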